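# The number of scenarios needed for K-adaptability in stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic K-adaptability, K solutions are prepared in advance and the best one is used in each scenario. We determine how many sampled scenarios are needed to come within ε of the optimal expected cost, when costs are convex and Lipschitz on a convex subset of the unit ball of $\mathbb R^n$. For $K=1$ the answer is known to be of order $\varepsilon^{-2}$. For $K\ge2$, small ε and $n\ge 2\log_2K+6$, we prove that it is $K\min\{\sqrt n,1/\varepsilon\}/\varepsilon^2$ up to a logarithmic factor. We then allow $L\ge K$ solutions to compete with the best K, in unrestricted dimension. For fixed $K\ge 2$ and L, the optimal exponent of $1/\varepsilon$ is $2+1/(2^{\lfloor L/K\rfloor}-1)$. Consequently, about $K\log_2\log_2(1/\varepsilon)$ solutions are necessary and sufficient to recover the Monte Carlo rate up to logarithmic factors. The lower bounds hold even when the cost is the distance to a random polyhedron. Finally, we determine the dimension-free regret of the online problem up to a logarithmic factor, answering a question of Bubeck, Rabani and Sellke.

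## I. INTRODUCTION

A stochastic program is rarely solved for the true distribution of its data. One collects or simulates finitely many scenarios, optimizes over them, and applies the result to scenarios that have not been seen. The number of scenarios determines both the size of the model and the reliability of its solution.

For a single solution and convex Lipschitz costs, this number is well understood. Stochastic approximation reaches accuracy ε with $O(\varepsilon^{-2})$ scenarios in any dimension n [18]. Optimizing the sample average requires, up to logarithms, $\varepsilon^{-2}+n/\varepsilon$ scenarios in the worst case [8, 12].

The *K-adaptability* approach [4] prepares K solutions and postpones the choice among them until the scenario is known. Its stochastic version was studied by Buchheim and Pruente [7] for uncertain objectives, and by Malaguti, Monaci and Pruente [15] for uncertain objectives and constraints. The latter showed that evaluating a set of solutions is #P-hard for continuous distributions, and developed exact algorithms for a finite list of scenarios. Recent methods and applications also work with such lists [13, 20]. We ask how long the list has to be.

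Let X be a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^n$. Each scenario ξ specifies a convex, 1-Lipschitz function $f(\cdot,\xi)$ on $\mathbb R^n$. Other radii and Lipschitz constants only rescale ε. For a nonempty finite set of solutions $A\subseteq X$, let $F_A(\xi)=\min_{x\in A}f(x,\xi)$. Writing $Ph$ for the expectation of a function h of ξ, the problem is

$$
\mathrm{OPT}_K=\min\{PF_A:\ A\subseteq X,\ |A|\le K\}. \tag{1}
$$

Given independent scenarios $\xi_1,\dots,\xi_\ell$, let $P_\ell h=\frac1\ell\sum_jh(\xi_j)$. The *scenario problem* is

$$
\min\{P_\ell F_A:\ A\subseteq X,\ |A|\le K\}. \tag{2}
$$

Uncertain constraints enter through recourse. Suppose that, as in [15], a scenario has a cost vector $c_\xi$ and a nonempty polyhedron $X^\xi$, with $\|c_\xi\|\le1$. If a solution may be repaired at a price equal to the distance moved, its cost is

$$
f(x,\xi)=\inf\{c_\xi^Tz+\|x-z\|:\ z\in X^\xi\}. \tag{3}
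$$

This function is convex and 1-Lipschitz, and equals $c_\xi^Tx$ on $X^\xi$. All our lower bounds use (3) with $c_\xi=0$.

Let $N(K,L,n,\varepsilon)$ be the least ℓ for which some method returns a set $A\subseteq X$ with

$$
|A|\le L,\qquad \mathbb E[PF_A]\le \mathrm{OPT}_K+\varepsilon
$$

on every instance with at most n variables. The method knows X and sees the ℓ sampled functions completely. It may be randomized and has unlimited computing time. We write $n=\infty$ when the dimension is unrestricted.

A standard covering argument bounds $N(K,K,n,\varepsilon)$ by $Kn/\varepsilon^2$ up to logarithms. The improvement for $K=1$ in [8] rests on convexity of the objective, which is lost for $K\ge2$. Algorithms for (2) are studied in [10] under the name sum-of-minimum optimization. The closest work to ours is that of Bubeck, Rabani and Sellke [6] on the online version. They gave a dimension-dependent regret bound for convex costs and a dimension-free bound for linear costs, and asked whether an almost dimension-free bound exists for all convex costs.

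*a. Contributions* Below, $K\ge2$, ε is sufficiently small, and $\tilde\Theta$ hides factors polylogarithmic in $K/\varepsilon$. Our first contribution is that, for $n\ge2\log_2K+6$,

$$
N(K,K,n,\varepsilon)=\tilde\Theta\left(\frac{K\min\{\sqrt n,\,1/\varepsilon\}}{\varepsilon^2}\right).
$$

Solving (2) attains this bound when $n\le\varepsilon^{-2}$. In higher dimension it suffices to follow (2) by $O(K/\varepsilon^2)$ subgradient steps.

The second contribution is the trade-off between solutions and scenarios. For every fixed integer $r\ge1$,

$$
N(K,rK,\infty,\varepsilon)=\tilde\Theta\left(K\varepsilon^{-\chi_r}\right),\qquad \chi_r=2+\frac1{2^r-1}.
$$

For fixed K, the same exponent holds throughout $rK\le L<(r+1)K$. It therefore takes the values $3,\ 7/3,\ 15/7,\dots$ and drops exactly at the multiples of K. In fixed dimension, by contrast, one spare solution reduces the dependence on ε to $1/\varepsilon$ up to a logarithm.

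The third contribution concerns arbitrary sequences of ℓ scenarios revealed online. For ℓ at least a constant multiple of K, the optimal dimension-free regret is $K^{1/3}\ell^{2/3}$ up to a logarithmic factor.

These results concern the amount of data. We do not claim that the methods run in polynomial time.

*b. Outline* Section II develops the tools for the upper bounds. Section III treats methods with K solutions, and Section IV methods with additional solutions. Section V proves the lower bounds, and Section VI concludes.

## II. ONE-SIDED APPROXIMATION

In Sections II–IV we subtract $f(0,\xi)$ from each cost. This preserves all differences between objective values and gives $|f|\le1$ on X. Set

$$
\kappa=\frac{K\ln\ell}{\ell}.
$$

We assume $\ell\ge4$ throughout. We may also assume $\kappa<1$, since our upper bounds are otherwise trivial. The letters C and c denote positive absolute constants that may change between occurrences. All selections are assumed measurable.

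### A. Rebuilding a solution

A solution can be replaced by one that depends on few scenarios and is almost as good in every sampled scenario. The procedure is given in Figure 1, where Π is the projection onto X. Its analysis is the perceptron argument [19]. Describing cluster centers by a few data points is also the idea behind core-sets [3].

> **Algorithm Rebuild**$(x,\delta)$
>
> 1. Set $z:=\Pi(0)$.
> 2. While some j satisfies $f(z,\xi_j)>f(x,\xi_j)+\delta$, take the subgradient g of minimum norm of $f(\cdot,\xi_j)$ at z and set $z:=\Pi(z-\delta g)$.
> 3. Return z.

FIG. 1: Rebuilding a solution with tolerance δ.

**Lemma 1.** For $x\in X$ and $0<\delta\le1$, Rebuild makes at most $\delta^{-2}$ steps. Given δ, its output is determined by the list of scenarios used in these steps.

*Proof.* Initially $\|z-x\|\le\|x\|\le1$. At each step, convexity gives $g^T(z-x)>\delta$, and $\|g\|\le1$. Hence

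$$
\|\Pi(z-\delta g)-x\|^2\le\|z-x\|^2-2\delta^2+\delta^2 .
$$

This bounds the number of steps. The point x is used only to select the scenarios. □

The next lemma is a sample compression bound in the sense of [14].

**Lemma 2.** Let $t\ge1$ be an integer and $\tau=t\ln\ell/\ell$. Before sampling, fix a rule that produces a function h with $|h|\le b$ from two inputs: a list of t entries, each a scenario or a blank, and a label from a fixed set of size at most $\ell^t$. With probability at least $1-\ell^{-3}$, every h produced from sampled scenarios satisfies

$$
(P-P_\ell)h\le C\left(\sqrt{\tau P_\ell h^2}+b\tau\right).
$$

*Proof.* The claim is trivial if $t>\ell/2$. Otherwise fix the label and the indices in the list, and condition on the listed scenarios. Then h is fixed, and the remaining $\ell'\ge\ell/2$ scenarios are independent.

We use the empirical Bernstein inequality [16, Theorem 4]. For $\ell'$ independent copies of a variable in $[0,1]$ with unbiased sample variance V, it states that, with probability at least $1-\beta$, the mean exceeds the sample average by at most

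$$
\sqrt{\frac{2V\ln(2/\beta)}{\ell'}}+\frac{7\ln(2/\beta)}{3(\ell'-1)}.
$$

Apply it to $(h+b)/(2b)$. On the remaining scenarios, the sample variance of h is at most $4P_\ell h^2$, and its average differs from $P_\ell h$ by at most $2bt/\ell$. Take $\beta=\ell^{-3-t}(\ell+1)^{-t}$ and a union bound over labels and index lists. □

### B. Combining tolerances

Let $\hat A$ be optimal for (2), and put $\varphi=F_{\hat A}$. A *scale* is a power of two in $[1/\ell,2]$. For each scale $\gamma\le1$, let $Z_\gamma$ be obtained by rebuilding every solution of $\hat A$ with tolerance γ. Then $F_{Z_\gamma}\le\varphi+\gamma$ on the sample. Optimality of $\hat A$ gives $P_\ell F_{Z_\gamma}\ge P_\ell\varphi$, and therefore

$$
P_\ell(\varphi-F_{Z_\gamma})_+\le\gamma,\qquad P_\ell|\varphi-F_{Z_\gamma}|\le2\gamma . \tag{4}
$$

Thus, at an optimum, the one-sided approximation is two-sided on average. This permits a chaining argument over the scales.

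We define *surrogates* recursively. The constant function 1 is a surrogate of scale 2. If G is a surrogate of scale b and $\gamma<b$ is a scale, then

$$
G^\gamma=\min\{G,\ \max\{F_{Z_\gamma},\,G-b\}\}
$$

is a surrogate of scale γ. It records the effect of adding the solutions $Z_\gamma$, with the saving capped at b. In particular,

$$
G-b\le G^\gamma\le G,\qquad G^\gamma\ge\min\{G,F_{Z_\gamma}\}. \tag{5}
$$

We also set $G^b=G$. For a given G, define the *gain* at scale $\gamma\le b$ by

$$
\Delta_\gamma=P_\ell\min\{\varphi,G\}-P_\ell\min\{\varphi,G^\gamma\}.
$$

**Lemma 3.** Every surrogate G of scale b satisfies $G\le\varphi+b$ on the sample, and its gains satisfy $0\le\Delta_\gamma\le\gamma$. With probability at least $1-1/\ell$, for all such G and all scales $\delta\le b$,

$$
(P-P_\ell)(G^\delta-G)\le C\left(\sqrt\kappa\,\log_2\frac b\delta+\frac{b\kappa}{\delta^2}+\sum_{\delta\le\gamma\le b}\frac{\sqrt{b\kappa\Delta_\gamma}}{\gamma}\right), \tag{6}
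$$

where the sum runs over scales.

*Proof.* The first claim holds for the constant 1. If it holds for G, then $G^\gamma\le\max\{F_{Z_\gamma},G-b\}\le\varphi+\gamma$ on the sample, so it follows by induction.

Put $\psi=\min\{\varphi,G\}$. Since $G^\gamma\le G$, we have $\Delta_\gamma=P_\ell(\psi-G^\gamma)_+$. In particular $\Delta_b=0$. For $\gamma<b$, (5) gives $(\psi-G^\gamma)_+\le(\varphi-F_{Z_\gamma})_+$, so $\Delta_\gamma\le\gamma$ by (4).

On the sample, $-b\le G^\gamma-\psi\le\gamma$. Separating the positive and negative parts gives $P_\ell(G^\gamma-\psi)^2\le\gamma^2+b\Delta_\gamma$. For $\gamma<b$, the increment $h=G^\gamma-G^{2\gamma}$ therefore satisfies

$$
|h|\le b,\qquad \sqrt{P_\ell h^2}\le3\gamma+\sqrt{b\Delta_\gamma}+\sqrt{b\Delta_{2\gamma}}.
$$

This increment is determined by the lists defining $Z_1,Z_{1/2},\dots,Z_\gamma$ and by the sequence of scales defining G. After padding with blanks, the lists have a fixed total length of at most $2K/\gamma^2$. There are at most $1/\gamma\le\ell$ possible sequences of scales. Lemma 2 thus applies with $\tau\le2\kappa/\gamma^2$. Take a union bound over the at most $\ell^2$ pairs $(\gamma,b)$, and sum over $\delta\le\gamma<b$. □

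Finally, $\mathbb E[P_\ell\varphi]\le\mathrm{OPT}_K$. Hence an inequality $PF_A\le P_\ell\varphi+e$ that holds with probability at least $1-2/\ell$, for a number $e\ge0$, implies

$$
\mathbb E[PF_A]\le\mathrm{OPT}_K+e+4/\ell . \tag{7}
$$

## III. METHODS WITH K SOLUTIONS

### A. The scenario problem

**Theorem 1.** An optimal set $\hat A$ of the scenario problem satisfies

$$
\mathbb E[PF_{\hat A}]\le\mathrm{OPT}_K+C\left(\sqrt{\frac{K\sqrt n\,\ln\ell}{\ell}}+\frac{Kn\ln\ell}{\ell}\right).
$$

If δ is the scale in $(\kappa^{1/3}/2,\kappa^{1/3}]$, then in every dimension

$$
\mathbb E[PF_{Z_\delta}]\le\mathrm{OPT}_K+C\left(\frac{K\ln\ell}{\ell}\right)^{1/3}.
$$

*Proof.* For $G=1$ and $b=2$ we have $G^\delta=F_{Z_\delta}$. Using $\Delta_\gamma\le\gamma$ in (6), we obtain, for every scale $\delta\le1$,

$$
(P-P_\ell)F_{Z_\delta}\le C\left(\sqrt{\kappa/\delta}+\kappa/\delta^2\right). \tag{8}
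$$

Since $P_\ell F_{Z_\delta}\le P_\ell\varphi+\delta$, the second claim follows from (7).

For the first claim we may assume $n\kappa<1$. Let δ now be the scale in $(1/(2\sqrt n),1/\sqrt n]$. Fix a $(1/\ell)$-net of X with at most $(2\ell+1)^n\le\ell^{2n}$ points, and round $\hat A$ to a subset $\tilde A$ of this net.

The function $h=F_{\tilde A}-F_{Z_\delta}$ satisfies $|h|\le2$ and, by (4), $P_\ell h^2\le6\delta$. Lemma 2 applies with $t=4Kn$, using $\tilde A$ as the label. It gives

$$
(P-P_\ell)h\le C\left(\sqrt{n\kappa\delta}+n\kappa\right).
$$

Adding (8) and the rounding error $2/\ell$ yields $(P-P_\ell)\varphi\le C\big(\sqrt{\kappa\sqrt n}+n\kappa\big)$. Now apply (7). □

### B. Arbitrary sequences of scenarios

In this subsection only, $\xi_1,\dots,\xi_\ell$ is an arbitrary fixed sequence. On day j, a method chooses a set $A_j\subseteq X$ of at most K solutions, knowing only the earlier scenarios. Its *regret* is

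$$
\mathbb E\sum_{j=1}^\ell F_{A_j}(\xi_j)-\min_{|A|\le K}\sum_{j=1}^\ell F_A(\xi_j).
$$

We combine Lemma 1 with multilevel entropic regularization [1] and a second-order correction of the kind used in [9].

**Theorem 2.** There is a randomized online method with regret at most $C(K\ln\ell)^{1/3}\ell^{2/3}$ in every dimension.

*Proof.* Let δ be the scale in $(\kappa^{1/3}/2,\kappa^{1/3}]$. Below, γ ranges over the scales in $[\delta,1]$, and $P_\ell$ denotes the average over days.

A *γ-schedule* consists of K sets of at most $\gamma^{-2}$ days. It defines K moving solutions. Each starts at $\Pi(0)$ and, after every day in its set, makes the step of Rebuild with tolerance γ for that day's scenario. There are at most $(\ell+1)^{K/\gamma^2}$ such schedules.

A *chain* has one component for each γ, namely a $\gamma'$-schedule with $\gamma'\ge\gamma$. Its *γ-prefix* consists of the components with index at least γ. The logarithm of the number of γ-prefixes is at most $C\kappa\ell/\gamma^2$.

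On a given day, let $\varphi_\gamma$ be the cost of the best current solution of component γ, and let $\varphi_2=0$. Define

$$
h_\gamma=\varphi_\gamma-\varphi_{2\gamma},\qquad \eta_\gamma=\tfrac14(\delta/\gamma)^{3/2},\qquad g_\gamma=-\eta_\gamma^{-1}\ln(1-\eta_\gamma h_\gamma).
$$

Both $h_\gamma$ and $g_\gamma$ depend only on the γ-prefix. Since $|\eta_\gamma h_\gamma|\le1/2$, we have $g_\gamma\le h_\gamma+\eta_\gamma h_\gamma^2$. Put $g=\sum_\gamma g_\gamma$.

For distributions $p,q$ on chains, let $p^\gamma,q^\gamma$ be their marginals on γ-prefixes. Define the Bregman divergence

$$
D(p,q)=\sum_\gamma\eta_\gamma^{-1}\mathrm{KL}(p^\gamma\|q^\gamma).
$$

The method starts with the uniform distribution $p_1$. On day j it draws a chain from $p_j$ and uses the solutions of component δ. It then chooses $p_{j+1}$ to minimize $\mathbb E_pg+D(p,p_j)$. The entropy term ensures that this minimizer has full support.

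The variational formula for relative entropy gives

$$
\mathbb E_{p_{j+1}}g_\gamma+\eta_\gamma^{-1}\mathrm{KL}(p_{j+1}^\gamma\|p_j^\gamma)\ge-\eta_\gamma^{-1}\ln\left(1-\eta_\gamma\mathbb E_{p_j}h_\gamma\right)\ge\mathbb E_{p_j}h_\gamma .
$$

Sum over γ and use the optimality condition for $p_{j+1}$. For every distribution q,

$$
\mathbb E_{p_j}\varphi_\delta\le \mathbb E_{p_{j+1}}g+D(p_{j+1},p_j)\le\mathbb E_qg+D(q,p_j)-D(q,p_{j+1}).
$$

Take q concentrated on one chain and sum over the days. The expected average cost of the method is at most

$$
P_\ell\varphi_\delta+\sum_\gamma\left(\eta_\gamma P_\ell h_\gamma^2+\frac{C\kappa}{\gamma^2\eta_\gamma}\right), \tag{9}
$$

evaluated at any chain we choose.

Let $\varphi=F_{\hat A}$, with $\hat A$ optimal in hindsight. Consider the γ-schedule in which each solution moves exactly when its cost exceeds that of the corresponding solution of $\hat A$ by more than γ. The proof of Lemma 1 shows that this is a valid schedule. Its daily cost $\psi_\gamma$ satisfies

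$$
P_\ell(\psi_\gamma-\varphi)_+\le\gamma+\frac{2K}{\gamma^2\ell}\le17\gamma .
$$

With $d_\gamma=P_\ell(\varphi-\psi_\gamma)$, it follows that $P_\ell|\psi_\gamma-\varphi|\le34\gamma+d_\gamma$.

Let $\gamma^*$ be the largest scale with $d_\gamma>0$, or δ if there is none, and put $d=d_{\gamma^*}$. Choose the chain that uses these schedules for $\gamma\ge\gamma^*$ and repeats the $\gamma^*$-schedule at all smaller scales. Then $h_\gamma=0$ for $\gamma<\gamma^*$. Since $h_\gamma^2\le2|h_\gamma|$, we also have $P_\ell h_\gamma^2\le C\gamma$ for $\gamma>\gamma^*$, and $P_\ell h_{\gamma^*}^2\le C\gamma^*+2d_+$. Thus (9) is at most

$$
P_\ell\varphi-d+\tfrac12d_++C\sum_\gamma\delta^{3/2}\gamma^{-1/2}.
$$

The sum is $O(\delta)$. If $d>0$, then $-d+d_+/2<0$. Otherwise $\gamma^*=\delta$ and $-d\le17\delta$. In both cases the regret is $O(\delta\ell)$. □

## IV. METHODS WITH ADDITIONAL SOLUTIONS

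### A. Low dimension

With a spare solution, any disagreement between two good sets can be turned into a saving. Similar effects are known for classification with abstention [5] and with longer lists [17]. The following result needs no convexity, so it also covers integer variables.

**Theorem 3.** Let $L>K$, and let $\hat A_L$ be optimal for (2) with K replaced by L. Then

$$
\mathbb E[PF_{\hat A_L}]\le\mathrm{OPT}_K+C\,\frac{L^2}{L-K}\cdot\frac{n\ln\ell}{\ell}.
$$

This holds for every nonempty compact X in the unit ball and all 1-Lipschitz costs.

*Proof.* Let $A^*$ be optimal for (1), and put $d=P_\ell(F_{A^*}-F_{\hat A_L})\ge0$. Split $\hat A_L$ into at most $q=\lceil L/(L-K)\rceil$ parts $B_i$, each of size at most $L-K$. Every set $A^*\cup B_i$ has at most L elements. By optimality of $\hat A_L$,

$$
P_\ell(F_{A^*}-F_{\hat A_L})_+\le\sum_iP_\ell(F_{A^*}-F_{A^*\cup B_i})\le qd .
$$

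Hence $P_\ell|F_{A^*}-F_{\hat A_L}|\le2qd$.

Round $\hat A_L$ to a set $\tilde A$ as in Theorem 1, and put $h=F_{\tilde A}-F_{A^*}$. Then $P_\ell h\le-d+1/\ell$ and $P_\ell h^2\le4qd+2/\ell$. Lemma 2 with $t=2Ln$ gives

$$
Ph\le-d+C\left(\sqrt{qd\tau}+\tau\right)\le Cq\tau .
$$

Rounding and the exceptional event add $O(1/\ell)$ to the expectation. □

### B. Unrestricted dimension

We now keep r versions of $\hat A$, rebuilt with different tolerances. A coarse version depends on few scenarios, and it limits the damage when a finer version fails on a new scenario. The tolerances are chosen from the sample, so that any large variance in (6) is paid for by a gain.

**Theorem 4.** For every integer $r\ge1$, one can select from the sample scales $b_1,\dots,b_r\le 1$ such that $A=Z_{b_1}\cup\dots\cup Z_{b_r}$ satisfies

$$
\mathbb E[PF_A]\le\mathrm{OPT}_K+C\left(r\kappa^{1/\chi_r}+\sqrt\kappa\,\ln(2/\kappa)\right).
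$$

*Proof.* Put $\eta=\kappa^{1/\chi_r}$ and $a_i=(\kappa/\eta)^{1-2^{-i}}$. This sequence decreases and satisfies

$$
a_0=1,\qquad a_r=\eta,\qquad \kappa a_{i-1}/a_i^2=\eta .
$$

Let $\alpha_i$ be the scale in $(a_i,2a_i]$. We construct surrogates $G_i$ of scales $b_i\ge\alpha_i$, starting with $G_0=1$ and $b_0=\alpha_0=2$. Write $\rho_i=b_i/\alpha_i\ge1$, and define

$$
\Phi(G)=(P-P_\ell)G+P_\ell\min\{\varphi,G\}-P_\ell\varphi .
$$

Then $\Phi(G_0)=0$. We work on the event of Lemma 3.

At stage i, let $G=G_{i-1}$ and $b=b_{i-1}$. From the gains of G, compute

$$
W=\max_{\alpha_i\le\gamma\le b}\frac{\alpha_i\Delta_\gamma}{\gamma}.
$$

We have $b\kappa/\alpha_i^2\le2\eta\rho_{i-1}$. Consequently,

$$
\sum_{\alpha_i\le\gamma\le b}\frac{\sqrt{b\kappa\Delta_\gamma}}{\gamma}\le\sqrt{2\eta\rho_{i-1}W}\sum_{\gamma\ge\alpha_i}\sqrt{\frac{\alpha_i}{\gamma}}\le4\sqrt{2\eta\rho_{i-1}W}.
$$

Combine this with (6) and the inequality between arithmetic and geometric means. There is a fixed absolute constant $C_1\ge1$ such that every scale $\delta\in[\alpha_i,b]$ satisfies

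$$
\Phi(G^\delta)-\Phi(G)\le C\sqrt\kappa\log_2\frac b\delta+C_1\eta\rho_{i-1}+\frac W2-\Delta_\delta . \tag{10}
$$

Choose $b_i$ as follows, and set $G_i=G^{b_i}$.

- If $W\le2C_1\eta$, take $b_i=\alpha_i$. Then $\rho_i=1$ and $W/2-\Delta_{b_i}\le C_1\eta$.
- Otherwise take a scale attaining the maximum in W. Then $\Delta_{b_i}=W\rho_i$, so $W/2-\Delta_{b_i}\le-C_1\eta\rho_i$.

In both cases $b_i\le1$, and (10) gives

$$
\Phi(G_i)-\Phi(G_{i-1})\le C\sqrt\kappa\log_2\frac{b_{i-1}}{b_i}+C_1\eta(\rho_{i-1}-\rho_i+2).
$$

At the last stage, Lemma 3 gives $W\le\alpha_r\le2\eta$, so the first case applies. Thus $b_r=\alpha_r$ and $\rho_r=\rho_0=1$. Summing over the stages yields

$$
\Phi(G_r)\le C\sqrt\kappa\,\ln(2/\kappa)+2C_1r\eta .
$$

By (5), $F_A\le G_r$ in every scenario. On the sample, $G_r\le\min\{\varphi,G_r\}+b_r$. Therefore

$$
PF_A\le PG_r\le P_\ell\varphi+\Phi(G_r)+2\eta,
$$

and (7) completes the proof. □

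## V. LOWER BOUNDS

In this section, the cost of a solution is its distance to a scenario polyhedron. As in Feldman's lower bound for empirical minimization [12], we use codes to separate candidate solutions. For $K=1$, a method can protect itself by averaging the candidates. For $K\ge2$, we add scenarios that force the solutions to spread out, so the bounds apply to every method.

On $\mathbb R^s$ and $\mathbb C^s$ we use the normalized inner product $\langle y,z\rangle=\frac1s\sum_ay_a\bar z_a$ and its norm. Products of spaces carry the Euclidean product norm. An instance contained in a ball of radius ϱ is reduced to the unit ball by dividing all distances by ϱ.

### A. K solutions

We first construct a polytope in which two nearly opposite points must be close to a codeword and its negative. It is a linear programming relaxation of a product code, in the spirit of [11].

**Lemma 4.** Let $m\ge4$ and $d\ge1$ be integers, $s=m^d$, and $\theta=10^{-d}$. There are a polytope $Q=-Q\subseteq[-1,1]^s$, a set $\mathcal C=-\mathcal C\subseteq Q$ of sign vectors, a coordinate o, and a set I of at least θs other coordinates with the following properties.

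1. Every vector in $\{\pm1\}^I$ is the *pattern* $(c_jc_o)_{j\in I}$ of some $c\in\mathcal C$.
2. For $j\in I$ and $\tau=\pm1$, let $Y_{j,\tau}=\{z\in Q:z_j=\tau z_o\}$. There are numbers $D_j\in[\theta,1]$ such that the distance from $c\in\mathcal C$ to $Y_{j,\tau}$ is 0 if $c_jc_o=\tau$, and $D_j$ otherwise.
3. For $y,y'\in Q$, let $T=\frac1s\sum_a(1-|y_a-y'_a|/2)$. Some $c\in\mathcal C$ has both $\|y-c\|$ and $\|y'+c\|$ at most $40T/\theta$.

For fixed m, the polytope Q is described by $O(ds)$ inequalities.

*Proof.* Write binary words as sign vectors. Let $\mathcal C_0\subseteq\{\pm1\}^m$ be a maximal linear code that contains $-\mathbf 1$ and has Hamming distance greater than $m/10$. By maximality, the balls of radius $m/10$ around its words cover the cube. Each ball has at most $2^{m/2}$ points, so the code has dimension at least $m/2$.

Index the coordinates by $\{1,\dots,m\}^d$. Let $\mathcal C$ consist of the arrays whose axis-parallel lines lie in $\mathcal C_0$, and let Q consist of those whose lines lie in $\operatorname{conv}\mathcal C_0$. There are $ds/m$ lines, which gives the bound on the number of inequalities.

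The product code $\mathcal C$ has dimension at least $(m/2)^d\ge\theta s+1$. Choose a set of coordinates on which its restriction is a bijection onto all sign vectors. Splitting this set into o and I proves property 1.

On one line, write $y,z\in Q$ as the means of independent random words $c,c'\in\mathcal C_0$. For each coordinate j on the line,

$$
1-y_jz_j\le2\Pr(c\ne c')\le\frac{10}{m}\sum_{a\in\text{line}}(1-y_az_a). \tag{11}
$$

Applying this along each axis in turn gives

$$
\theta(1-y_jz_j)\le1-\langle y,z\rangle\qquad\text{for all }j. \tag{12}
$$

Coordinatewise multiplication by a codeword is an isometry that preserves Q. The distances in property 2 are therefore 0 and $D_j=\operatorname{dist}(\mathbf 1,Y_{j,-1})$. Since $0\in Y_{j,-1}$, we have $D_j\le1$. Every $z\in Y_{j,-1}$ has a nonpositive coordinate, so (12) gives $\theta\le\langle\mathbf 1,\mathbf 1-z\rangle\le\|\mathbf 1-z\|$.

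Property 3 is trivial if $T\ge\theta/20$. Otherwise put $z=(y-y')/2\in Q$. Since $1-\|z\|^2\le2T$, (12) gives $1-z_j^2\le2T/\theta<1/10$ for all j. By (11), on each line two independent copies of a random word with mean z agree with probability greater than 1/2. Some word therefore has probability greater than 1/2, and it is the sign vector of z on that line. Hence $c=\operatorname{sign}z\in\mathcal C$, and

$$
|y_j-c_j|+|y'_j+c_j|=2(1-|z_j|)\le4T/\theta\qquad\text{for all }j.\qquad\square
$$

**Theorem 5.** There is an absolute constant $\varepsilon_0>0$ such that, for $K\ge2$, $n\ge2\log_2K+6$ and $\varepsilon\le\varepsilon_0$,

$$
N(K,K,n,\varepsilon)\ge c\,\frac{KH}{\varepsilon^2},\qquad H=\min\{\sqrt n,1/\varepsilon\}.
$$

For every $\zeta\in(0,1)$, a lower bound $c_\zeta KH^{1-\zeta}/\varepsilon^2$, with $c_\zeta>0$, holds even if each scenario polyhedron has $O_\zeta(n\log n)$ inequalities.

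*Proof.* Take the objects of Lemma 4. Let $p=\theta/(100\sqrt s)$ and $0<\lambda\le1/2$.

*Two solutions.* Given $w\in\{\pm1\}^I$, draw a scenario as follows. With probability $1-p$, it is the hyperplane $\{z:z_a=\tau\}$, with a and $\tau=\pm1$ uniform. With probability p, it is $Y_{j,\tau}$, where j is uniform in I and $\tau=w_j$ with probability $(1+\lambda)/2$.

A pair $\{c,-c\}$ with pattern v pays nothing for the hyperplanes. Its expected cost is

$$
B_w(v)=\frac p{|I|}\sum_{j\in I}D_j\,\frac{1-\lambda v_jw_j}{2}\in[0,p].
$$

For an arbitrary pair $y,y'\in Q$, let v be the pattern of the word given by property 3. This choice does not depend on w. The pair costs at least

$$
(1-p)\frac T{\sqrt s}+B_w(v)-\frac{40pT}{\theta}\ge B_w(v).
$$

A single point of Q costs at least $(1-p)/\sqrt s\ge3p$.

*K solutions.* Put $M=\lceil K/2\rceil$. By a volume comparison, the standard ball of radius 8 in dimension $\lceil\log_2K\rceil\le n/2$ contains points $u_1,\dots,u_M$ at pairwise distance at least 4. Let X be the product of this ball and Q. Its radius is less than 9.

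A scenario picks μ uniformly from $\{1,\dots,M\}$. For $\mu\le\lfloor K/2\rfloor$, its polyhedron is $\{u_\mu\}\times Y$, where Y is drawn as above using a vector $w^\mu$. If K is odd, the last index uses $\{u_M\}\times\mathbb R^s$.

Given at most K solutions, let $k_\mu$ count those whose first component is at distance less than 2 from $u_\mu$. Then $\sum_\mu k_\mu\le K$. In a scenario with index μ, all other solutions pay at least 2, whereas $\operatorname{dist}(y,Y)\le2$ for $y\in Q$.

For $\mu\le\lfloor K/2\rfloor$, let $v^\mu$ be the pattern obtained from the two counted solutions if $k_\mu=2$, and any fixed pattern otherwise. Checking the cases $k_\mu=0,1,2$ and $k_\mu\ge3$ shows that the cost conditional on μ is at least

$$
B_{w^\mu}(v^\mu)+p(2-k_\mu).
$$

For the last index of an odd K, the conditional cost is at least $p(1-k_M)$. The terms involving the $k_\mu$ have a nonnegative sum. Comparison with the pairs of pattern $w^\mu$, together with one solution at $u_M$ if K is odd, now gives

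$$
PF_A-\mathrm{OPT}_K\ge\frac{p\lambda\theta}{M|I|}\,\bigl|\{(\mu,j):v_j^\mu\ne w_j^\mu\}\bigr|. \tag{13}
$$

*Estimating the signs.* We use Assouad's method [2]. Choose all signs $w_j^\mu$ independently and uniformly. Changing one sign changes the law of a scenario by relative entropy at most $4\lambda^2p/(M|I|)$. Suppose that

$$
\ell\le\frac{M|I|}{8\lambda^2p}.
$$

By Pinsker's inequality, the two laws of the sample are then within total variation distance 1/2. Every estimate of that sign is thus wrong with probability at least 1/4. By (13), after rescaling by 9, the expected excess cost is at least $p\lambda\theta/72$.

Take $\lambda=80\varepsilon/(p\theta)$. We have proved that

$$
N(K,K,n,\varepsilon)\ge c\,\frac{K\theta^4\sqrt s}{\varepsilon^2}\quad\text{whenever}\quad s\le\frac n2,\quad\varepsilon\le\frac{\theta^2}{16000\sqrt s}. \tag{14}
$$

For the first claim, take $d=1$ and the largest admissible s. It is at least 4 if $\varepsilon_0$ is small enough.

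For the second claim, fix $m\ge10^{12/\zeta}$, so that $\theta\ge s^{-\zeta/12}$. Take the largest $s=m^d$ with $s^{1/2+\zeta/6}\le H/16000$. Then (14) applies, and

$$
\theta^4\sqrt s\ge s^{1/2-\zeta/3}\ge c_\zeta H^{1-\zeta}.
$$

If no such $d\ge1$ exists, H is bounded in terms of ζ, and we use $m=4$, $d=1$ instead. □

### B. Additional solutions

The next construction has $r+1$ levels. A solution that is useful at one level must commit to a codeword there. Unless that codeword is known, the commitment makes the solution almost useless at all earlier levels. Each level therefore needs K solutions of its own.

**Theorem 6.** Let $K\ge2$, $r\ge1$ and $L<(r+1)K$. Put

$$
\sigma=1-\frac{L}{(r+1)K},\qquad\nu=\left(\frac{\sigma}{2r}\right)^{C_2},
$$

where $C_2$ is a sufficiently large absolute constant. For $\varepsilon\le\nu$,

$$
N(K,L,\infty,\varepsilon)\ge\nu K\varepsilon^{-\chi_r}.
$$

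This holds even for instances in which some set of K solutions meets every scenario polyhedron.

*Proof.* Define

$$
\beta=\sqrt{\frac{\sigma}{16r}},\quad q=\left\lceil\frac3{\beta^4}\right\rceil,\quad\Lambda=12q^3,\quad\pi=\frac{5\varepsilon}{\beta\sigma},\quad R=\tfrac12\bigl((r+1)\pi\bigr)^{-2^r/(2^r-1)}.
$$

For large $C_2$, the assumption on ε ensures $R\ge\Lambda$. Put $s_0=1$ and, for $1\le i\le r$,

$$
t_i=\lceil R\sqrt{s_{i-1}}/\Lambda\rceil,\qquad s_i=\Lambda t_i .
$$

The sequence $s_i$ is nondecreasing, and $R\sqrt{s_{i-1}}\le s_i\le2R\sqrt{s_{i-1}}$. Induction gives $\sqrt{s_i}\le(2R)^{1-2^{-i}}$, so

$$
\sum_{i=0}^r\pi\sqrt{s_i}\le1. \tag{15}
$$

*Codes.* For $g\in\{2,3\}$, let $\Omega_g$ be the set of g-th roots of unity. For each $i\ge1$, choose words $c_{i,g}(w)\in\Omega_g^{s_i}$, indexed by $w\in\{1,\dots,q\}^{t_i}$, whose pairwise inner products have modulus at most $1/q$. Such words exist: by Hoeffding's inequality for the real and imaginary parts, a uniform random choice fails with probability at most $2q^{2t_i}e^{-s_i/(4q^2)}<1$. Define

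$$
Y^{i,g}_{j,\tau}=\operatorname{conv}\{\omega\,c_{i,g}(w):\ \omega\in\Omega_g,\ w_j=\tau\}.
$$

We claim that, for every position j and every y with $\|y\|\ge\beta$,

$$
\bigl|\{\tau:\operatorname{dist}(y,Y^{i,g}_{j,\tau})<\beta/2\}\bigr|\le8/\beta^2. \tag{16}
$$

Suppose there are $m\le q$ such symbols, with nearest points $z_\tau$. Each $z_\tau$ has component at least $\beta/2$ in the direction of y. The points for different symbols have inner products of modulus at most $1/q$. Hence

$$
(m\beta/2)^2\le\Bigl\|\sum_\tau z_\tau\Bigr\|^2\le m+m^2/q\le2m,
$$

which proves (16).

*The instance.* Write $K=g_1+\dots+g_M$ with $g_\mu\in\{2,3\}$. We call the indices μ *groups*. A solution is $x=(u,y_0,\dots,y_r)$, where $u\in\mathbb R^M$ has the standard norm and $y_i\in\mathbb C^{s_i}$. Let X be the product of the unit balls. Its radius is $\sqrt{r+2}\le r+1$.

For each group μ and each level $i\ge1$, choose an independent uniform message $w^{\mu,i}\in\{1,\dots,q\}^{t_i}$.

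For $0\le i\le r$, a scenario has *type* $(\mu,i)$ with probability $(g_\mu/K)\pi\sqrt{s_i}$. This is possible by (15), and the remaining probability goes to a scenario with no constraints. A scenario of type $(\mu,i)$ draws, uniformly and independently, a coordinate a of level i, a root $\omega\in\Omega_{g_\mu}$, and positions $j_k\le t_k$ for $i<k\le r$. Its constraints are

$$
u=e_\mu,\qquad y_{i,a}=\omega,\qquad y_k\in Y^{k,g_\mu}_{j_k,\,w^{\mu,k}_{j_k}}\quad(i<k\le r),
$$

where $e_\mu$ is a standard unit vector. Every scenario is satisfied by one of the K solutions

$$
\bigl(e_\mu,\ \omega,\ \omega\,c_{1,g_\mu}(w^{\mu,1}),\dots,\omega\,c_{r,g_\mu}(w^{\mu,r})\bigr),\qquad 1\le\mu\le M,\ \omega\in\Omega_{g_\mu}.
$$

Thus $\mathrm{OPT}_K=0$.

*Information in the sample.* We may give the method all indices and symbols appearing in the sampled constraints. Conditional on these data, the unrevealed message symbols remain uniform. Call μ *exposed* if, for some k, more than $\beta^2t_k$ positions of $w^{\mu,k}$ are revealed.

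Only types $(\mu,i)$ with $i<k$ reveal such positions. Their expected number in the sample is at most

$$
\frac{3r\ell\pi\sqrt{s_{k-1}}}{K}\le\frac{3r\ell\pi\Lambda t_k}{KR}.
$$

By Markov's inequality and a union bound over k, each group is exposed with probability at most $\sigma/4$, provided that

$$
\ell\le\frac{\sigma\beta^2KR}{12r^2\Lambda\pi}. \tag{17}
$$

*The value of one solution.* Say that x *serves* a scenario of type $(\mu,i)$ if its cost is less than $\beta/(2\sqrt{s_i})$. This requires

$$
\|u-e_\mu\|<\tfrac12,\qquad |y_{i,a}-\omega|<\tfrac12,
$$

and distance less than $\beta/2$ from each set prescribed at a level $k>i$. In particular, x serves at most one group μ, and at most one root ω at each coordinate.

Let $U_i(x)$ be $g_\mu$ times the probability that x serves a scenario, conditional on type $(\mu,i)$. Set it to zero if u is not within distance less than 1/2 of any $e_\mu$. Let k be the largest positive index with $\|y_k\|\ge\beta$, or 0 if there is none. Condition on the sample and on the randomness of the method, and suppose that x is returned and its group is not exposed.

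- For $i=k$, we have $U_i(x)\le1$.
- For $i>k$, at most a fraction $4\beta^2$ of the coordinates of $y_i$ have modulus greater than 1/2. Hence $U_i(x)\le4\beta^2$.
- For $i<k$, the value $U_i(x)$ is at most the fraction of positions j for which $y_k$ is at distance less than $\beta/2$ from the prescribed set. By (16), its conditional expectation is at most $\beta^2+8/(\beta^2q)\le4\beta^2$.

Thus $\sum_iU_i(x)$ has conditional expectation at most $1+4r\beta^2=1+\sigma/4$.

*The total cost.* An unserved scenario of type $(\mu,i)$ costs at least $\beta/(2\sqrt{s_i})$. Multiplying by the probability of the type gives $g_\mu\pi\beta/(2K)$. Count only groups that are not exposed, and take a union bound over the returned solutions. Under (17), averaging also over the messages,

$$
\mathbb E[PF_A]\ge\frac{\pi\beta}{2K}\Bigl((r+1)K\bigl(1-\tfrac\sigma4\bigr)-L\bigl(1+\tfrac\sigma4\bigr)\Bigr)\ge\frac{(r+1)\pi\beta\sigma}{4}=\frac54(r+1)\varepsilon .
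$$

After rescaling by $r+1$, this still exceeds ε. Finally, $1+2^r/(2^r-1)=\chi_r\le3$. The right-hand side of (17) is therefore at least $K\varepsilon^{-\chi_r}$ times a fixed power of $\sigma/(2r)$. □

### C. Consequences

**Corollary 1.** Let $K\ge2$.

1. If $n\ge2\log_2K+6$ and $\varepsilon\le\varepsilon_0$, then $N(K,K,n,\varepsilon)=\tilde\Theta(K\min\{\sqrt n,1/\varepsilon\}/\varepsilon^2)$.
2. For fixed r and $\varepsilon\to0$, we have $N(K,rK,\infty,\varepsilon)=\tilde\Theta(K\varepsilon^{-\chi_r})$. For fixed K and $L\ge K$, we have $N(K,L,\infty,\varepsilon)=\tilde\Theta(\varepsilon^{-\chi_r})$ with $r=\lfloor L/K\rfloor$.
3. Fix K and let $\varepsilon\to0$. If $r=\lceil\log_2\log_2(1/\varepsilon)\rceil$, then $\varepsilon^2N(K,rK,\infty,\varepsilon)$ is at most polylogarithmic in $1/\varepsilon$. If $1\le r\le(1-\zeta)\log_2\log_2(1/\varepsilon)$ for a fixed $\zeta>0$, it grows faster than every power of $\log(1/\varepsilon)$.
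4. For $\ell\ge CK$, the optimal worst-case regret in unrestricted dimension lies between $cK^{1/3}\ell^{2/3}$ and $C(K\ln\ell)^{1/3}\ell^{2/3}$.

*Proof.* Part 1 follows from Theorems 1 and 5, since $n/\varepsilon\le\sqrt n/\varepsilon^2$ when $n\le\varepsilon^{-2}$. Part 2 follows from Theorems 4 and 6, noting that $\sigma=1/(r+1)$ when $L=rK$.

In the first case of part 3, $\varepsilon^{-1/(2^r-1)}$ is bounded, and Theorem 4 applies. In the second case this factor is at least $2^{(\log_2(1/\varepsilon))^\zeta}$, while $1/\nu$ in Theorem 6 is polynomial in r.

The upper bound in part 4 is Theorem 2. For the lower bound, run an online method on ℓ independent scenarios and return the set used on a uniformly random day. Its expected excess cost is at most the worst-case regret divided by ℓ. Now apply Theorem 5 with $n\ge\varepsilon^{-2}$ and ε a sufficiently small multiple of $(K/\ell)^{1/3}$. □

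## VI. CONCLUSIONS

For convex Lipschitz costs, passing from one prepared solution to two multiplies the worst-case number of scenarios by about $\min\{\sqrt n,1/\varepsilon\}$. The usual scenario problem, followed in high dimension by a short rebuilding step, achieves the optimal order up to a logarithmic factor. Keeping several rebuilt versions of its solutions gives the optimal dimension-free exponent for every fixed number of additional solutions.

We have not determined the logarithmic factors, or the full dependence on n when $L>K$. The polyhedra in Theorem 6 may have exponentially many facets. It remains open whether the whole trade-off also holds for polyhedra of polynomial size, as Theorem 5 shows for $L=K$ up to an arbitrarily small loss in the exponent.
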